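\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fl}{\mathcal{R}}
\newcommand{\flq}{\mathcal{R}_{\mathrm{quad}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerated Gradient Descent with Predictable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient errors in learning are often correlated over time, but the theory of acceleration mostly treats them as either white or adversarial. This paper determines, up to absolute constants, the worst-case noise floor of Nesterov's method on smooth strongly convex functions under correlated noise. The floor is governed by how well the noise can be forecast up to $\kappa^{1/4}$ steps ahead, where $\kappa$ is the condition number. A correlation time $\tau$ raises the floor by a factor $\min\{\tau^2,\sqrt\kappa\}$, whereas on quadratics the factor is $O(\tau)$. Our formula is also tight for each filter in a broad class of linearly correlated noise that includes standard filters from private learning. Finally, we show that quadratics can underestimate the floor by a factor $\sqrt\kappa$, even for isotropic Gaussian noise.
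\end{abstract}

\maketitle

\section{Introduction}

Gradient errors in learning are often correlated over time, and the methods that receive them usually have momentum. In this paper we determine how much such errors cost Nesterov's accelerated method.

\textbf{Acceleration with inexact gradients.} On an $L$-smooth, $\mu$-strongly convex function, Nesterov's method \cite{nesterov} halves its error bound every $O(\sqrt\kappa)$ steps, where $\kappa=L/\mu$. If the gradients carry errors of size $\sigma$, progress stops at a \emph{noise floor}. The floor is well understood at two extremes. It is of order $\sigma^2\sqrt\kappa/L$ for white noise \cite{aybat} and of order $\sigma^2\kappa/L$ for adversarial errors \cite{gurbuzbalaban}. In both cases a quadratic is as hard as any other function.

\textbf{Between the extremes.} Much of the noise in learning is of neither kind. Data drawn from a Markov chain gives errors that persist for a mixing time \cite{beznosikov,doan}. Anticorrelated noise is injected to improve generalization \cite{orvieto}. Differentially private training adds noise that has been passed through a linear filter, so that later errors cancel earlier ones, and it is routinely run with momentum \cite{denisov,kairouz}.

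\textbf{Incorporating correlation.} Existing analyses fall into three groups.
\begin{enumerate}[(i)]
\item \emph{Methods without momentum.} Koloskova et al.\ \cite{koloskova} analyze gradient descent under linearly correlated noise and leave the extension to momentum open. Choquette-Choo et al.\ \cite{choquette} give sharp bounds for mean estimation and linear regression, and a numerical bound for strongly convex functions.
\item \emph{Quadratic objectives.} Here a momentum method is a linear system, so its response to noise can be computed \cite{mohammadi,vanscoy}. It was not known whether such computations predict the effect of correlated noise on other functions.
\item \emph{Modified accelerated methods.} For Markov noise, \cite{doan} analyzes decreasing step sizes, and \cite{beznosikov} obtains a linear dependence on the mixing time by batching. These results do not identify the worst case of the standard method.
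\end{enumerate}

\textbf{Contributions of this paper.} First, \emph{we determine the noise floor for every level of predictability}. Suppose that the best forecast of the error made $k$ steps in advance has mean square at most $\psi_k^2$. Then the worst-case floor is, up to absolute constants,
\[
\frac{\sqrt\kappa}{L}\sum_{0\le k<\kappa^{1/4}}(2k+1)\psi_k^2
\]
(Theorem~\ref{thm:main}). In particular, zero-mean noise with correlation time $\kappa^{1/4}$ is already as harmful as an adversary. The upper bound holds in finite time, for the last iterate, and for any square-integrable noise (Theorem~\ref{thm:upper}).

Second, \emph{we extend the theory of linearly correlated noise to acceleration}. In the noise model of \cite{koloskova} our upper bound covers every correlation matrix, and it is tight for each filter in a class that includes standard filters from private learning (Theorem~\ref{thm:filter}). In this model, at equal sensitivity, no filter improves on independent noise by more than a constant factor (Corollary~\ref{cor:privacy}).

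Third, \emph{we show that quadratics give the wrong answer by polynomial factors}. They predict a linear dependence on the correlation time and a large benefit from anticorrelation. Both predictions fail, and the discrepancy can be a factor $\sqrt\kappa$ even for isotropic Gaussian noise (Theorems~\ref{thm:quad} and~\ref{thm:gauss}).

\section{Accelerated Gradient Descent with Noise}

\subsection{Problem Formulation}
Let $f:\R^d\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum value $f^*$. We assume $\kappa=L/\mu\ge2$. Starting from a deterministic point $x_{-1}=x_0$, Nesterov's method with errors $e_t$ is
\begin{equation}\label{eq:agd}
y_t=x_t+m(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\frac1L\big(\nabla f(y_t)+e_t\big).
\end{equation}
Throughout,
\[
q=\kappa^{-1/2},\qquad m=\frac{1-q}{1+q},\qquad \rho=1-q,\qquad w=\lceil\kappa^{1/4}\rceil ,
\]
so that $w^{-2}\le q\le4w^{-2}$. We write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

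\subsection{Performance Metric}
We measure the error that remains once the starting point has been forgotten.

\begin{definition}
The \textbf{noise floor} of a class $\mathcal N$ of noise processes is
\[
\fl(\mathcal N)=\sup_{H<\infty}\ \limsup_{T\to\infty}\ \sup\ \E[f(y_T)-f^*].
\]
The inner supremum is over all dimensions, all $f$ as above, all $x_0$ with $f(x_0)-f^*\le H$, and all noise in $\mathcal N$. We write $\flq(\mathcal N)$ when $f$ is restricted to quadratics.
\end{definition}

\subsection{Background}
In all proofs we rescale and translate so that $L=1$, $\mu=q^2$, and $f$ has minimum $0$ at the origin. Then $h=f-\frac\mu2|\cdot|^2$ is convex, nonnegative and $(1-\mu)$-smooth. Put
\[
r_t=y_t-\nabla f(y_t),\qquad s_t=\nabla h(y_t).
\]
Since $(1-\mu)(1+m)=2\rho$ and $(1-\mu)m=\rho^2$, the method \eqref{eq:agd} becomes
\begin{equation}\label{eq:rs}
r_t+s_t=(1-\mu)y_t=2\rho x_t-\rho^2x_{t-1},\qquad x_{t+1}=r_t-e_t .
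\end{equation}

We use several known techniques. The upper bound combines a Lyapunov function that retains a squared gradient term, as in \cite{shi}, with a discounted corrector from the theory of martingale approximation \cite{maxwell}. The lower bound uses smooth convex interpolation \cite{taylor}. It also uses rotating trajectories, which appear in \cite{goujaud} as cycles of the noiseless heavy-ball method. Nesterov's method has no such cycles, and our main task is to make the noise sustain a rotation.

\section{Modeling Correlated Noise}

\subsection{A General Noise Model}
Let $(e_t)_{t\ge0}$ be square integrable and adapted to a filtration $(\F_t)_{t\ge0}$. It may be biased and may depend on the iterates. The \emph{forecast} of $e_t$ at time $j$ is $e_{t|j}=\E[e_t\mid\F_j]$, and we set $e_{t|j}=0$ for $j<0$.

\begin{definition}
Let $\psi_0\ge\psi_1\ge\dots\ge0$. The class $\mathcal N(\psi)$ consists of all noise with $\E|e_{t|t-k}|^2\le\psi_k^2$ for all $t,k\ge0$.
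\end{definition}

This is the mixingale condition \cite{mcleish}, except that $\psi_k$ need not tend to zero. Monotonicity of $\psi$ is no restriction, because earlier forecasts have smaller mean square.

We also study individual filters. For a square-summable real sequence $\beta=(\beta_k)_{k\ge0}$, the class $\mathcal N(\beta,\sigma)$ consists of all noise of the form
\[
e_t=\sum_{j=0}^t\beta_{t-j}z_j,
\]
where the $z_j$ are independent, $\E z_j=0$ and $\E|z_j|^2\le\sigma^2$. This is Assumption 4.1 of \cite{koloskova}, with a Toeplitz correlation matrix as in \cite{choquette}. The forecast errors are $e_t-e_{t|i}=\sum_{j=i+1}^t\beta_{t-j}z_j$, which is the prediction model of Chen et al.\ \cite{chen}. Hence we may take $\psi_k^2=\sigma^2\sum_{j\ge k}\beta_j^2$, and then
\begin{equation}\label{eq:Psi}
\sum_{k<w}(2k+1)\psi_k^2=\sigma^2\Psi(\beta),\qquad \Psi(\beta):=\sum_{k\ge0}\min\{k+1,w\}^2\beta_k^2 .
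\end{equation}

\begin{definition}
A filter is \textbf{regular} if $|\beta_0|\ge|\beta_1|\ge\cdots$, no two of $\beta_1,\beta_2,\dots$ have opposite signs, and $k|\beta_k|$ is nonincreasing for $k\ge w$.
\end{definition}

\subsection{Examples}

\begin{example}[Correlation time $\tau$]\label{ex:tau}
Let $\mathcal N_\tau$ be the class with $\psi_k=\sigma$ for $k<\tau$ and $\psi_k=0$ otherwise. White noise has $\tau=1$, and adversarial errors have $\tau=\infty$. The moving average $\beta_k=\tau^{-1/2}\mathbf 1\{k<\tau\}$ produces noise in $\mathcal N_\tau$. For $\tau\le w$ it is regular, and $\Psi(\beta)\asymp\tau^2$.
\end{example}

\begin{example}[Anticorrelated noise]
The filters $(1,-a,0,\dots)$ with $0\le a\le1$ \cite{kalinin,orvieto} are regular and have $\Psi(\beta)\asymp1$. The filters $\beta_k=(-1)^k\binom{1/2}{k}(1-\nu)^k$ of \cite{choquette}, with $0\le\nu<1$, are regular, and so are their truncations. For $\nu=0$ we have $\Psi(\beta)\asymp\log\kappa$.
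\end{example}

\section{The Noise Floor}\label{sec:floor}

Our main result determines the floor for every sequence $\psi$.

\begin{theorem}\label{thm:main}
For every $\kappa\ge2$ and every $\psi_0\ge\psi_1\ge\dots\ge0$,
\[
\fl(\mathcal N(\psi))\asymp\frac{\sqrt\kappa}{L}\sum_{k<w}(2k+1)\psi_k^2 .
\]
In particular, $\fl(\mathcal N_\tau)\asymp\frac{\sigma^2}{L}\min\{\tau^2\sqrt\kappa,\ \kappa\}$.
\end{theorem}

The method remembers a gradient for $\sqrt\kappa$ steps, so the shorter window $\kappa^{1/4}$ deserves an informal explanation. A velocity $v$ loses energy to friction at rate $q|v|^2$, and a gradient $s$ dissipates energy at rate $|s|^2$. To keep $v$ aligned with noise that changes every $\tau$ steps, the objective must supply gradients of size $|v|/\tau$. The total loss $(q+\tau^{-2})|v|^2$ stops improving at $\tau=\kappa^{1/4}$.

Theorem~\ref{thm:main} follows from the next two results. The first needs no assumption on the noise beyond square integrability.

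\begin{theorem}\label{thm:upper}
Let $\Psi_t=\sum_{k<w}(2k+1)\E|e_{t|t-k}|^2$. For every $T\ge1$,
\[
\E[f(y_T)-f^*]\lesssim\Big(1-\frac q2\Big)^T\big(f(x_0)-f^*\big)+\frac1L\sum_{t<T}\Big(1-\frac q2\Big)^{T-t}\Psi_t .
\]
\end{theorem}

For an arbitrary correlation matrix, that is, for $e_t=\sum_jB_{tj}z_j$, let $t_j$ be the first time at which $z_j$ appears. Revealing $z_j$ at that time gives $\Psi_t\le\sigma^2\sum_j\min\{t-t_j+1,w\}^2B_{tj}^2$.

\begin{theorem}\label{thm:filter}
Every square-summable filter satisfies
\begin{equation}\label{eq:lead}
\fl(\mathcal N(\beta,\sigma))\gtrsim\frac{\sigma^2\sqrt\kappa}{L}\,\beta_0^2 .
\end{equation}
Every regular filter satisfies
\begin{equation}\label{eq:regular}
\fl(\mathcal N(\beta,\sigma))\asymp\frac{\sigma^2\sqrt\kappa}{L}\,\Psi(\beta).
\end{equation}
The lower bounds are attained for every sufficiently large $T$, with an initial error bounded independently of $T$.
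\end{theorem}

We prove Theorem~\ref{thm:filter} in Section~\ref{sec:lower}.

\subsection*{Proof of Theorem \ref{thm:main}}
The upper bound is immediate from Theorem~\ref{thm:upper}. For the lower bound, let $\tau$ range over the powers of two in $[1,w]$. Put $\sigma_\tau^2=\psi_{\tau-1}^2-\psi_{2\tau-1}^2$, except that $\sigma_\tau^2=\psi_{\tau-1}^2$ for the largest $\tau$. For each $\tau$, take the instance given by Theorem~\ref{thm:filter} for the moving average of Example~\ref{ex:tau} at noise level $\sigma_\tau$.

Form the orthogonal sum of these instances, with independent noises. Then $\E|e_{t|t-k}|^2\le\sum_{\tau>k}\sigma_\tau^2\le\psi_k^2$, so the noise lies in $\mathcal N(\psi)$. The errors of the instances add, and summation by parts gives
\[
\frac{\fl(\mathcal N(\psi))}{\sqrt\kappa}\gtrsim\sum_\tau\tau^2\sigma_\tau^2\ge\frac34\sum_\tau\tau^2\psi_{\tau-1}^2\gtrsim\sum_{k<w}(2k+1)\psi_k^2 .
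\]
The last step groups the indices with $\tau\le k+1<2\tau$. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}
The point $y_T$ does not depend on $e_t$ for $t\ge T$, so we set these errors to zero. Define
\[
v_t=x_{t+1}-\rho x_t,\quad \hat s_t=s_t+e_t,\quad V_t=(1-\mu)h(y_t)-\tfrac12|s_t|^2,\quad \Phi_t=V_t+\tfrac12|v_t|^2 .
\]
Smoothness of $h$ gives $V_t\ge0$, and \eqref{eq:rs} gives $v_t=\rho v_{t-1}-\hat s_t$. We use two lemmas, proven in Appendix~\ref{app:upper}. The first displays the two kinds of dissipation.

\begin{lemma}\label{lem:energy}
For $t\ge1$,
\[
\Phi_t+\tfrac14|\hat s_t|^2\le\rho\Phi_{t-1}-\ip{e_t}{v_t}+2|e_t|^2+2|e_{t-1}|^2 .
\]
\end{lemma}

The second bounds a discounted sum of forecasts. Let
\[
\theta=1-1/w,\qquad a_t=\sum_{j\ge0}\theta^je_{t+j|t},\qquad \pi_t=(1-q/2)^{T-t}.
\]

\begin{lemma}\label{lem:hardy}
We have $\sum_{t<T}\pi_t\E|a_t|^2\le8\sum_{t<T}\pi_t\Psi_t$.
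\end{lemma}

We have $e_t=a_t-\theta\,\E[a_{t+1}\mid\F_t]$, and $v_t$ is $\F_t$-measurable. Summation by parts therefore gives
\[
\sum_{t=1}^T\pi_t\E\ip{e_t}{v_t}=\theta\pi_0\E\ip{a_1}{v_0}+\sum_{t=1}^T\pi_t\E\ip{a_t}{\alpha v_{t-1}-\hat s_t},
\]
where $\alpha=\rho-\theta(1-q/2)\in[-q,1/w]$. Thus $|\alpha|\le\sqrt q$, and
\[
|\ip{a_t}{\alpha v_{t-1}-\hat s_t}|\le\tfrac q8|v_{t-1}|^2+\tfrac18|\hat s_t|^2+4|a_t|^2 .
\]
Since $v_0=qx_0-\nabla f(x_0)-e_0$, we also have $\Phi_0\lesssim f(x_0)+|e_0|^2$.

Now multiply Lemma~\ref{lem:energy} by $\pi_t$ and sum over $1\le t\le T$, using $\rho\pi_t=\pi_{t-1}-\frac q2\pi_t$. With Lemma~\ref{lem:hardy} and $\E|e_t|^2\le\Psi_t$, this yields
\begin{equation}\label{eq:sum}
\E\Big[\Phi_T+|s_T|^2+q\sum_{t=1}^T\pi_t|v_{t-1}|^2\Big]\lesssim\pi_0f(x_0)+\sum_{t<T}\pi_t\Psi_t .
\end{equation}

It remains to return to $f$. Since $(1-\mu)y_T=x_{T+1}+s_T$ and $\mu\le1/2$,
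\[
f(y_T)\lesssim V_T+|s_T|^2+|qx_{T+1}|^2 .
\]
Moreover, $qx_{T+1}=\rho^{T+1}qx_0+\sum_{t=0}^Tq\rho^{T-t}v_t$ is a convex combination of $qx_0,v_0,\dots,v_T$, and $|qx_0|^2\le2f(x_0)$. Jensen's inequality and \eqref{eq:sum} complete the proof. \qed

\section{Lower Bounds}\label{sec:lower}

We first prescribe a trajectory for every outcome of the noise. We then find a single function that makes the method follow all of these trajectories. For a sequence $r$, write $(\partial r)_t=r_t-\rho r_{t-1}$.

\begin{definition}
Fix a noise process, an event $\Omega_0$ and a horizon $T$. A \textbf{script} consists of a deterministic point $x_0$ and, for each outcome in $\Omega_0$ and each $0\le t\le T$, a vector $r_t$ and a number $b_t\ge0$. With $r_{-1}=r_{-2}=x_0$ and $e_{-1}=e_{-2}=0$, put
\begin{equation}\label{eq:script}
s_t=-(\partial^2r)_t-(2\rho e_{t-1}-\rho^2e_{t-2}).
\end{equation}
The \textbf{states} are the triples $(r_t,s_t,b_t)$, over all times and outcomes, together with $\mathbf 0=(0,0,0)$. The \textbf{gap} between states $X=(r,s,b)$ and $X'=(r',s',b')$ is
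\[
\Gamma(X,X')=\ip{r}{s-s'}-b+b' .
\]
\end{definition}

Gaps add under orthogonal sums of scripts. A basic example is a run of \eqref{eq:agd} on $\frac\lambda2|x|^2$ with $\mu<\lambda<1$ and $b_t=\frac12\ip{r_t}{s_t}$. For this \emph{quadratic script}, the states at two points $y,y'$ have gap
\begin{equation}\label{eq:quadgap}
\Gamma=\tfrac12(1-\lambda)(\lambda-\mu)|y-y'|^2 .
\end{equation}
The state $\mathbf 0$ corresponds to $y'=0$.

\subsection*{Proof of Theorem \ref{thm:filter}}
We use three lemmas, proven in Appendix~\ref{app:lower}. The first is a form of smooth convex interpolation \cite{taylor}.

\begin{lemma}\label{lem:realize}
Suppose that a script has bounded states and that all its gaps are nonnegative. Then there is a $1$-smooth, $\mu$-strongly convex $f$, with minimum $0$ at the origin, on which \eqref{eq:agd} follows the script for every outcome in $\Omega_0$. Moreover, $f(y_t)\ge\Gamma(X,\mathbf 0)$, where $X$ is the state at time $t$.
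\end{lemma}

The second lemma says that gaps of order $P$ at the first few positive lags can sustain an error of order $P\sqrt\kappa$. For an integer $n$, let $\bar n$ be its projection onto $[-w,w]$.

\begin{lemma}\label{lem:pump}
There are absolute constants $c_1>0$ and $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. Let $P>0$ and $T\ge N\ge2$. Suppose that a script with $x_0=0$ has states bounded by $K$, and that
\begin{enumerate}[(i)]
\item $\Gamma(X,X')\ge0$ if $X'=\mathbf 0$, or if $X$ and $X'$ have the same time;
\item $\Gamma(X,X')\ge P(\bar n-c_1\bar n^2)$ if $X$ has time $t\ge N$ and $X'$ has time $t+n\ge N$, with $n\ne0$.
\end{enumerate}
Then, after appending $T+2$ coordinates without noise, there is an instance with $f(y_T)\ge c_1Pw^2$ on $\Omega_0$. Its starting point, its initial error and its iterates on $\Omega_0$ are bounded in terms of $\kappa,P,N,K$ only.
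\end{lemma}

The third lemma describes how to respond to a single innovation. The response first amplifies the innovation, and then uses it to draw energy from the errors that it will cause later.

\begin{lemma}\label{lem:response}
There is an absolute constant $C_0$ such that the following holds, after increasing $\kappa_0$ if necessary. Let $\kappa\ge\kappa_0$, and let $\beta$ be regular with $|\beta_0|=1$ and $\Psi(\beta)\ge C_0$. Set $\beta_k=0$ for $k<0$. Then there are a number $P\gtrsim\Psi(\beta)$, a Euclidean space with a unit vector $\mathbf u$, and vectors $R_k$ that vanish outside $1\le k\le8w$, such that the vectors
\[
S_k=-(\partial^2R)_k-(2\rho\beta_{k-1}-\rho^2\beta_{k-2})\mathbf u
\]
satisfy
\begin{align}
\ip{R_k}{S_k}&\ge0&&\text{for all }k,\label{eq:same}\\
\sum_k\big(\ip{R_k}{S_k}-|\ip{R_k}{S_{k+n}}|\big)&\ge P(\bar n-c_1\bar n^2)&&\text{for all }n\ne0.\label{eq:lag}
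\end{align}
\end{lemma}

The upper bound in \eqref{eq:regular} follows from Theorem~\ref{thm:upper} and \eqref{eq:Psi}. For the lower bounds we may assume by scaling that $\sigma=|\beta_0|=1$.

Suppose first that $\kappa<\kappa_0$. Take $f(x)=x^2/2$ and let the $z_j$ be independent uniform signs. Then $y_t=-(1+m)e_{t-1}+me_{t-2}$. By the triangle inequality in $L^2$, we have $\E f(y_T)\ge\frac14\sum_k\beta_k^2$ for large $T$. This is $\gtrsim\sqrt\kappa\,\Psi(\beta)$, because $\kappa$ is bounded.

Now let $\kappa\ge\kappa_0$, where we may assume $\kappa_0\ge4$. Take $z_j=\xi_j\mathbf u_j$ for $j\le T$, where the $\xi_j$ are independent uniform signs and the $\mathbf u_j$ are orthonormal. Let $\Omega_0$ be the whole sample space.

\emph{The leading coefficient.} Use the quadratic script with $\lambda=1/2$ and $x_0=0$. The norm $|y_t|$ does not depend on the signs, so by Theorem~\ref{thm:upper} the states are bounded independently of $T$. If $t<t'$, then the coordinate along $\mathbf u_{t'-1}$ is $0$ at time $t$ and $\pm(1+m)$ at time $t'$, whatever the outcomes. By \eqref{eq:quadgap}, all gaps are nonnegative, and gaps between different times are at least $1/16$. Since $\bar n-c_1\bar n^2\le1/(4c_1)$, Lemma~\ref{lem:pump} applies with $P=c_1/4$ and $N=2$. This proves \eqref{eq:lead}. It also proves \eqref{eq:regular} when $\Psi(\beta)<C_0$.

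\emph{The tail.} Let $\beta$ be regular with $\Psi(\beta)\ge C_0$. Take one orthogonal copy of the space of Lemma~\ref{lem:response} for each $0\le j\le T$, with $\mathbf u_j$ as its copy of $\mathbf u$. Let
\[
x_0=0,\qquad r_t=(\xi_jR_{t-j})_j,\qquad b_t=0 .
\]
Then \eqref{eq:script} gives $s_t=(\xi_jS_{t-j})_j$, and the states are bounded independently of $T$. The gap between time $t$ with signs $\xi$ and time $t+n$ with signs $\xi'$ is
\[
\sum_{k=1}^t\ip{R_k}{S_k-\xi_{t-k}\xi'_{t-k}S_{k+n}} .
\]
The gap to $\mathbf 0$ is $\sum_{k=1}^t\ip{R_k}{S_k}$. So \eqref{eq:same} gives condition (i) of Lemma~\ref{lem:pump}, and \eqref{eq:lag} gives condition (ii) with $N=8w$. We conclude that $f(y_T)\gtrsim\sqrt\kappa\,\Psi(\beta)$ for every outcome. \qed

\section{Comparison with Quadratics}\label{sec:quad}

No quadratic can serve in the lower bounds of the previous section. The two theorems below are proven in Appendix~\ref{app:quad}.

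\begin{theorem}\label{thm:quad}
For $\tau\le\sqrt\kappa$ we have $\flq(\mathcal N_\tau)\lesssim\tau\sigma^2\sqrt\kappa/L$. For $\beta=(1,-1,0,\dots)$ we have $\flq(\mathcal N(\beta,\sigma))\lesssim\sigma^2(\log\kappa)/L$.
\end{theorem}

In private learning with a single pass, the noise level is proportional to the \emph{sensitivity} $\mathrm{sens}(\beta)$, which is the $\ell^2$ norm of the inverse filter \cite{choquette}. With this normalization, correlation helps on quadratics but not in the worst case.

\begin{corollary}\label{cor:privacy}
Let $\beta$ range over the square-summable filters with $\beta_0\ne0$ and finite sensitivity. Then
\[
\inf_\beta\fl\big(\mathcal N(\beta,\mathrm{sens}(\beta))\big)\asymp\frac{\sqrt\kappa}{L},\qquad
\inf_\beta\flq\big(\mathcal N(\beta,\mathrm{sens}(\beta))\big)\lesssim\frac{\kappa^{1/4}\log\kappa}{L}.
\]
Independent noise attains the first infimum up to a constant factor.
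\end{corollary}

\begin{proof}
The first claim follows from $\mathrm{sens}(\beta)\ge1/|\beta_0|$ and Theorem~\ref{thm:filter}. For the second, take $\beta=(1,-\theta,0,\dots)$, for which $\mathrm{sens}(\beta)^2\le w$. Write $e_t=\theta(z_t-z_{t-1})+z_t/w$. By linearity and Theorems~\ref{thm:upper} and~\ref{thm:quad}, the floor on quadratics is $O(w(\log\kappa+\sqrt\kappa/w^2))$.
\end{proof}

The innovations in Section~\ref{sec:lower} point in a new direction at every step. The next result shows that the separation from quadratics does not depend on this feature.

\begin{theorem}\label{thm:gauss}
There is a periodic sequence $\varsigma_t\in(0,1]$ with the following property. Let $\mathcal G$ consist of the processes $e_t=z_t-z_{t-1}$ in all dimensions $d$, where $z_{-1}=0$ and the $z_t\sim N(0,\sigma^2\varsigma_t^2I_d/d)$ are independent. Then, for all sufficiently large $\kappa$,
\[
\flq(\mathcal G)\lesssim\frac{\sigma^2}{L},\qquad \fl(\mathcal G)\asymp\frac{\sigma^2\sqrt\kappa}{L}.
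\]
\end{theorem}

\section{Concluding Remarks}

We have shown that the noise floor of Nesterov's method is set by forecasts of the noise over a window of $\kappa^{1/4}$ steps. A nonquadratic objective can observe the noise through the iterates and steer the momentum accordingly. As a result, a filter designed on quadratics carries no comparable guarantee for other smooth strongly convex functions.

Several questions remain. Our lower bounds concern the standard step size and momentum. For a step size $\gamma<1/L$, Theorem~\ref{thm:upper} applies with $1/\gamma$ in place of $L$ throughout, but we do not claim that it is then tight. The dimension of our hard instances grows with $T$. Finally, we have not determined the floor when the innovations are isotropic Gaussians of constant variance. Corollary~\ref{cor:privacy} shows that any proof of a benefit from correlation in that case must use more than independence and a variance bound.

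\appendix

\section{Proofs for Section \ref{sec:floor}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:energy}}
Since $h$ is convex and $(1-\mu)$-smooth, \cite[Theorem 2.1.5]{nesterov} gives
\[
h(y')\ge h(y)+\ip{\nabla h(y)}{y'-y}+\frac{|\nabla h(y')-\nabla h(y)|^2}{2(1-\mu)} .
\]
Take $y=y_t$ and substitute $(1-\mu)y_t=r_t+s_t$. The choice $y'=y_{t-1}$ gives $V_t-V_{t-1}\le\ip{s_t}{r_t-r_{t-1}}$, and the choice $y'=0$ gives $V_t\le\ip{s_t}{r_t}$. Combine these with weights $\rho$ and $q$, and put $g=e_t-\rho e_{t-1}$. Then
\[
V_t-\rho V_{t-1}\le\ip{s_t}{v_t+g}=\ip{\hat s_t}{v_t}-\ip{e_t}{v_t}+\ip{\hat s_t-e_t}{g}.
\]
Since $v_t+\hat s_t=\rho v_{t-1}$, we have $2\ip{\hat s_t}{v_t}=\rho^2|v_{t-1}|^2-|v_t|^2-|\hat s_t|^2$. Finally,
\[
\ip{\hat s_t-e_t}{g}\le\tfrac14|\hat s_t|^2-\rho\ip{e_{t-1}}{g}\le\tfrac14|\hat s_t|^2+2|e_t|^2+2|e_{t-1}|^2 .
\]
Substituting these two relations proves the lemma. \qed

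\subsection{Proof of Lemma \ref{lem:hardy}}
Let $\Pi_0=\E[\,\cdot\mid\F_0]$ and $\Pi_i=\E[\,\cdot\mid\F_i]-\E[\,\cdot\mid\F_{i-1}]$ for $i\ge1$. These are mutually orthogonal projections in $L^2$. We have $a_t=\sum_{i\le t}\Pi_ia_t$, and $\Pi_ia_t=\sum_j\theta^j\Pi_ie_{t+j}$ for $i\le t$.

Fix $i$ and put $\gamma_j=\sqrt{\pi_{i+j}}\,\|\Pi_ie_{i+j}\|_{L^2}$. Since $\pi_t$ increases with $t$,
\[
\sum_{k\ge0}\pi_{i+k}\|\Pi_ia_{i+k}\|_{L^2}^2\le\sum_{k\ge0}\Big(\sum_{j\ge k}\theta^{j-k}\gamma_j\Big)^2\le8\sum_{j<w}(j+1)^2\gamma_j^2+2w^2\sum_{j\ge w}\gamma_j^2 .
\]
For the terms with $j\ge w$ we used Young's convolution inequality. For the terms with $j<w$ we used the dual Hardy inequality $\sum_k(\sum_{j\ge k}\gamma_j)^2\le4\sum_j(j+1)^2\gamma_j^2$ \cite[Theorem 331]{hlp}.

Now sum over $i$. Since $\E|e_{t|t-k}|^2=\sum_{j=k}^t\|\Pi_{t-j}e_t\|_{L^2}^2$, we have
\[
\sum_{j=0}^t\min\{j+1,w\}^2\|\Pi_{t-j}e_t\|_{L^2}^2=\Psi_t,
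\]
and the lemma follows. \qed

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:realize}}
Taking the supremum over all states, define
\[
g(x)=\sup_{(r,s,b)}\Big\{\ip{s}{x}-\frac{b}{1-\mu}\Big\},\qquad h(y)=\min_x\Big\{g(x)+\frac{1-\mu}{2}|y-x|^2\Big\}.
\]
The function $g$ is finite, convex and nonnegative, and $g(0)=0$. Its Moreau envelope $h$ has the same properties and is $(1-\mu)$-smooth. Let $f=h+\frac\mu2|\cdot|^2$.

Fix a state $X=(r,s,b)$, and put $x=r/(1-\mu)$ and $y=(r+s)/(1-\mu)$. Since the gaps are nonnegative, $X$ attains the supremum that defines $g(x)$. Hence $s=(1-\mu)(y-x)$ is a subgradient of $g$ at $x$, and so $x$ attains the minimum that defines $h(y)$. Therefore $\nabla h(y)=s$ and $f(y)\ge g(x)\ge\Gamma(X,\mathbf 0)$.

Suppose that $x_{i+1}=r_i-e_i$ for all $i<t$. By \eqref{eq:script}, the next query point satisfies $(1-\mu)y_t=r_t+s_t$. Thus $\nabla h(y_t)=s_t$ and $x_{t+1}=r_t-e_t$. By induction, the method follows the script. \qed

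\subsection{Proof of Lemma \ref{lem:pump}}
We append two deterministic scripts without noise.

\emph{A rotation.} Work with complex functions of a variable $\omega$ that is uniform on $[1/w,2/w]$, with inner product $\mathrm{Re}\,\E_\omega[\bar gg']$. Let $x_0=0$, $b_t=0$ and $r_t=Ae^{i\omega t}$ for $0\le t\le T$. The real span of these vectors has dimension at most $T+1$. For $t\ge2$ we have $s_t=(U-iJ)r_t$, where
\[
U-iJ=-(1-\rho e^{-i\omega})^2 .
\]
For large $\kappa$ we have $1-\rho\cos\omega\asymp w^{-2}$ and $\rho\sin\omega\asymp w^{-1}$. Hence $U\asymp w^{-2}$ and $J\asymp w^{-3}$. Choose $A$ so that $A^2\E_\omega[\omega J]=P$, which gives $A^2\asymp Pw^4$.

The gap between times $t\ge2$ and $t+n\ge2$ is
\[
A^2\,\E_\omega[U(1-\cos\omega n)]-A^2\,\E_\omega[J\sin\omega n].
\]
The first term is $\gtrsim P\bar n^2$, because $\int_1^2(1-\cos ux)\,du\gtrsim\min\{1,x^2\}$. For the second term, note that $|\sin\omega n-\omega\bar n|\lesssim\omega\bar n^2/w$. This follows from Taylor's theorem if $|n|\le w$, and from $\omega w\ge1$ otherwise. So the second term contributes $-P\bar n+O(P\bar n^2/w)$. The gap to $\mathbf 0$ is $A^2\E_\omega U\gtrsim Pw^2$. For suitable $c_1$ and $\kappa_0$, these two gaps are therefore at least $P(c_1\bar n^2-\bar n)$ and $c_1Pw^2$, respectively.

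\emph{A transient.} Take the one-dimensional quadratic script with curvature $\lambda\in(\mu,1)$, started at $M$. Its query points are $Mp_t(\lambda)$, where $p_t$ is a polynomial of degree exactly $t$. Choose $\lambda$ outside a countable set, so that the numbers $p_t(\lambda)$, $t\ge0$, are distinct and nonzero. They tend to zero by Theorem~\ref{thm:upper}. Hence each $p_t(\lambda)$ with $t<N$ has positive distance from the set formed by zero and all the others.

\emph{The sum.} Consider the orthogonal sum of the three scripts. Gaps between equal times are nonnegative by (i). Gaps between different times that are both at least $N$ are nonnegative by (ii) and the bound for the rotation. The gap from a time $t\ge N$ to $\mathbf 0$ is at least $c_1Pw^2$. Also $\Gamma(\mathbf 0,X)=b\ge0$.

Each remaining pair involves a time $t<N$ and either a different time or $\mathbf 0$. On these pairs, the gaps of the first two scripts are bounded below in terms of $\kappa,P,K$. By \eqref{eq:quadgap}, the transient makes the total nonnegative once $M$ is large in terms of $\kappa,P,N,K$. Lemma~\ref{lem:realize} now applies, and $f(x_0)\le|x_0|^2/2=M^2/2$. \qed

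\subsection{Proof of Lemma \ref{lem:response}}
By symmetry we may assume that $\beta_k\ge0$ for $k\ge1$. Write $\Psi=\Psi(\beta)$ and $(\Delta R)_k=R_k-R_{k-1}$. Norms $\|\cdot\|$ and inner products of whole sequences are those of $\ell^2(\mathbb Z)$. Note that
\begin{equation}\label{eq:expand}
(\partial^2R)_k=(\Delta^2R)_k+2q(\Delta R)_{k-1}+q^2R_{k-2}.
\end{equation}
We choose absolute constants in the following order: a small $\delta\le1/8$; $k_0=\lceil2/\delta\rceil$; a large $B$; a small $\varepsilon$; a large $\tau_0$; and finally large $C_0$ and $\kappa_0$. Until the last paragraph, implicit constants do not depend on $\varepsilon$ or on the later choices.

\emph{Step 1: Choosing scales.} Let $W$ be the least power of two with $W\ge w$. Let $\tau$ range over the powers of two in $[1,W]$, and put $D_\tau=\beta_\tau-\beta_{2\tau}$. Regularity gives $\beta_W\le2D_W$ and $\sum_{k\ge W}\beta_k^2\le2W\beta_W^2$. In particular $\beta_\tau\le2\sum_{\tau'\ge\tau}D_{\tau'}$. Monotonicity and Young's convolution inequality then give
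\[
\Psi\lesssim1+\sum_\tau\tau^3\beta_\tau^2\lesssim1+\sum_\tau\tau^3D_\tau^2 .
\]
The scales below $\tau_0$ contribute at most $2\tau_0^3$ to the last sum, which is negligible when $C_0$ is large. Split the other scales into four classes according to $\log_2\tau$ modulo $4$. For one class $\mathcal T$,
\begin{equation}\label{eq:scales}
\sum_{\tau\in\mathcal T}\tau^3D_\tau^2\gtrsim\Psi,\qquad\text{and by monotonicity}\qquad\sum_{\tau\in\mathcal T}\tau^3\beta_{\tau/4}^2\lesssim\Psi .
\end{equation}
Put $G=\varepsilon\sqrt\Psi$. For every positive integer $j\le w$ we have $\|\beta\|^2\le j+\Psi/j^2$. Taking $j=\lceil2/\varepsilon\rceil$ shows that $1\le\|\beta\|\le G$ when $C_0$ and $\kappa_0$ are large.

\emph{Step 2: The response.} The space is the orthogonal sum of $\R\mathbf u$ and one complex plane for each $\tau\in\mathcal T$. Fix a smooth $\phi:\R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,3]$. For $\tau\in\mathcal T$, let
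\[
A_\tau=\varepsilon\tau^3\beta_{\tau/4},\qquad \chi_\tau(u)=(u/\tau)^{4+5i}\,(4-u/\tau)^{4-5i}\quad(0<u<4\tau).
\]
For $1\le k\le4\tau-2k_0$, let $R^\tau_k$ have the component $-A_\tau\phi(k/\tau)$ along $\mathbf u$ and the component $A_\tau B\chi_\tau(k+k_0)$ in the plane of $\tau$. Let $R^\tau_k=0$ for all other $k$. We call these two components the \emph{bump} and the \emph{spiral}. The bump draws energy from the noise, and the spiral keeps the outcomes for the two signs apart. Define
\[
R_k=-\rho\beta_0\mathbf 1\{k=1\}\,\mathbf u+\sum_{\tau\in\mathcal T}R^\tau_k .
\]

Extended by zero, $\chi_\tau$ is $C^2$, and its $j$th derivative is $O(\tau^{-j})$ for $j\le2$. Truncating the spiral changes $O(1)$ entries by $O(A_\tau\tau^{-4})$. Hence $\|\Delta^jR^\tau\|^2\lesssim A_\tau^2\tau^{1-2j}$ for $j\le2$. Different spirals are orthogonal, and different bumps have separated supports. Using $\tau\le2w$, \eqref{eq:scales} and \eqref{eq:expand}, we obtain
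\begin{equation}\label{eq:norms}
\|\Delta^2R\|\lesssim G,\qquad\|\Delta R\|\lesssim wG,\qquad\|R\|\lesssim w^2G,\qquad\|S\|\lesssim G .
\end{equation}

\emph{Step 3: Positivity at short lags.} Fix $\tau\in\mathcal T$ and $1\le k\le4\tau-2k_0$. Put $u=k+k_0$ and $\ell=\min\{u,4\tau-u\}$, so that $k_0\le\ell\le2\tau$. We claim that
\begin{equation}\label{eq:positive}
\ip{R^\tau_k}{S_{k+n}}\ge0\qquad\text{if }n=0\text{ and }k\ge2,\quad\text{or if }0<|n|\le\frac{\ell}{4k_0}.
\end{equation}
In both cases $|n|+2\le\delta\ell$.

Write $\chi=\chi_\tau=e^\Lambda$. Then
\[
\Lambda'(u)=4\Big(\frac1u-\frac1{4\tau-u}\Big)+5i\Big(\frac1u+\frac1{4\tau-u}\Big),\qquad\mathrm{Re}\,\Lambda''(u)<0 .
\]
Since $\chi''/\chi=(\Lambda')^2+\Lambda''$, it follows that $\ip{\chi(u)}{-\chi''(u)}\ge9|\chi(u)|^2/\ell^2$. Within distance $\ell/2$ of $u$, the $j$th derivative of $\chi$ is $O(|\chi(u)|/\ell^j)$ for $j\le3$. So \eqref{eq:expand} gives
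\[
(\partial^2\chi)(u+n)=\chi''(u)+O\big((\delta+q\tau)|\chi(u)|/\ell^2\big).
\]
Here $q\tau\le8/w$. For small $\delta$ and large $\kappa_0$ we conclude that
\[
\ip{\chi(u)}{-(\partial^2\chi)(u+n)}\ge8|\chi(u)|^2/\ell^2 .
\]
Among the cases in \eqref{eq:positive}, truncation affects this expression only when $n=0$ and $k=2$. There it adds $\rho^2\ip{\chi(u)}{\chi(u-2)}$, which is nonnegative for small $\delta$. Hence the spiral contributes at least $8A_\tau^2B^2|\chi(u)|^2/\ell^2$ to $\ip{R^\tau_k}{S_{k+n}}$.

The bump contributes only if $\tau/2\le k\le3\tau$. In that range $|\chi(u)|\ge1$ when $\tau_0\ge2k_0$, so the spiral contributes at least $2B^2A_\tau^2/\tau^2$. The indices $k+n-2,\dots,k+n$ lie in $[\tau/4,4\tau]$, where no other term of $R$ has a component along $\mathbf u$. If $\tau_0\ge3/\varepsilon$, then
\[
|\ip{\mathbf u}{S_{k+n}}|\le C_\phi A_\tau/\tau^2+3\beta_{\tau/4}\le(C_\phi+1)A_\tau/\tau^2,
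\]
where $C_\phi$ depends only on $\phi$. The bump has size at most $A_\tau$, so the choice $B^2=C_\phi+1$ proves \eqref{eq:positive}.

Summing \eqref{eq:positive} over $\tau$ gives \eqref{eq:same} for $k\ge2$. For $k=1$, both $R_1$ and $S_1$ have the component $-\rho\beta_0$ along $\mathbf u$. In the plane of $\tau$, both have size $O(A_\tau\tau^{-4})=O(\varepsilon/\tau)$. Thus $\ip{R_1}{S_1}\ge\rho^2-O(\varepsilon^2)\ge0$, and \eqref{eq:same} holds for all $k$.

\emph{Step 4: The negative terms.} Fix $n\ne0$. Let $\widetilde R$ be obtained from $R$ by removing each term $R^\tau_k$ with $\ell\ge4k_0|n|$. Put $n_\tau=\min\{|n|,\tau\}\le2|\bar n|$. For each $\tau$ there remain $O(n_\tau)$ terms, each of size $O(A_\tau(n_\tau/\tau)^4)$. Hence
\[
\|\widetilde R\|^2\lesssim1+\sum_{\tau\in\mathcal T}A_\tau^2\,n_\tau^4/\tau^3\lesssim\bar n^4G^2 .
\]
By \eqref{eq:positive}, the Cauchy--Schwarz inequality and \eqref{eq:norms},
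\begin{equation}\label{eq:negative}
\sum_k\max\{0,-\ip{R_k}{S_{k+n}}\}\le\|\widetilde R\|\,\|S\|\lesssim\bar n^2G^2 .
\end{equation}

\emph{Step 5: The main term.} Define $P=\ip{\Delta R}{S}$. We claim that
\begin{equation}\label{eq:mainterm}
\sum_k\ip{R_k}{S_k-S_{k+n}}=\sum_k\ip{R_k-R_{k-n}}{S_k}=\bar nP+O(\bar n^2G^2).
\end{equation}
For $|n|\le w$, the sequence $R_k-R_{k-n}-n(\Delta R)_k$ has norm at most $n^2\|\Delta^2R\|$, so the claim follows from \eqref{eq:norms}. For $|n|>w$, both the sum and $wP$ are $O(w^2G^2)$, again by \eqref{eq:norms}.

It remains to bound $P$ from below. Let $R^{\mathbf u}$ be the component of $R$ along $\mathbf u$. Since $2\rho\beta_{k-1}-\rho^2\beta_{k-2}=\beta_k-(\partial^2\beta)_k$,
\[
P=-\ip{\Delta R}{\partial^2R}+\ip{\Delta R^{\mathbf u}}{\partial^2\beta}-\ip{\Delta R^{\mathbf u}}{\beta}.
\]
The first term is $O(G^2)$ by \eqref{eq:expand}, \eqref{eq:norms} and the identity $\ip{\Delta R}{\Delta^2R}=\frac12\|\Delta^2R\|^2$. By summation by parts, the second is at most $2(\|\Delta^2R\|+q\|\Delta R\|)\|\beta\|=O(G^2)$ in absolute value. The third equals
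\[
-\sum_kR^{\mathbf u}_k(\beta_k-\beta_{k+1})\ge\sum_{\tau\in\mathcal T}A_\tau D_\tau-1\ge\varepsilon\sum_{\tau\in\mathcal T}\tau^3D_\tau^2-1 .
\]

By \eqref{eq:scales}, $P\ge c_2\varepsilon\Psi-O(\varepsilon^2\Psi)$ for an absolute constant $c_2>0$. By \eqref{eq:negative} and \eqref{eq:mainterm}, the left side of \eqref{eq: lag_label_placeholder} is at least $\bar nP-C\varepsilon^2\Psi\bar n^2$ for an absolute constant $C$, where the inequality to be shown is \eqref{eq:lag}:
\begin{equation}\label{eq: lag_label_placeholder}
\sum_k\big(\ip{R_k}{S_k}-|\ip{R_k}{S_{k+n}}|\big)\ge P(\bar n-c_1\bar n^2).
\end{equation}
Choose $\varepsilon$ so small that $P\ge c_2\varepsilon\Psi/2$ and $C\varepsilon^2\Psi\le c_1P$. Then this inequality holds, and $P\gtrsim\Psi$. \qed

\section{Proofs for Section \ref{sec:quad}}\label{app:quad}

\subsection{Proof of Theorem \ref{thm:quad}}
On a quadratic, $y_T$ is linear in $(x_0,e)$, and $\sqrt{\E f(\cdot)}$ is a norm. The contribution of $x_0$ vanishes as $T\to\infty$, so we take $x_0=0$.

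For the first claim, split the noise into $\tau$ parts according to $t$ modulo $\tau$. Give each part the filtration obtained by updating $\F_t$ only at the times in its residue class. For that part, $\Psi_t\le\sigma^2$ at the times $t\ge\tau$ in the class, and $\Psi_t=0$ at the times outside the class. By Theorem~\ref{thm:upper}, each part has floor $O(\sigma^2(1+\sqrt\kappa/\tau))$. The triangle inequality multiplies this bound by $\tau^2$, which proves the claim.

For the second claim, consider an eigenvalue $\lambda\in[\mu,1]$ of the Hessian. In the corresponding direction,
\[
x_{t+1}=(1-\lambda)\big((1+m)x_t-mx_{t-1}\big)-e_t .
\]
The characteristic roots are $\varrho e^{\pm i\vartheta}$, with $\varrho^2=(1-\lambda)m$ and $0\le\vartheta\le\pi/2$. In particular $1-\varrho\ge(\lambda+q)/4$. The impulse response is $\varrho^kU_k$, where $U_k=\sin((k+1)\vartheta)/\sin\vartheta$, defined by continuity at $\vartheta=0$. We have $|U_k-U_{k-1}|\le\sqrt2$ and $|U_{k-1}|\le k$. So, for $k\ge1$,
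\[
|\varrho^kU_k-\varrho^{k-1}U_{k-1}|\le\sqrt2\,\varrho^k+k(1-\varrho)\varrho^{k-1}\lesssim e^{-k(1-\varrho)/2}.
\]
For $e_t=z_t-z_{t-1}$, the coefficient $Y_k(\lambda)$ of $z_{t-k}$ in $y_t$ therefore satisfies
\begin{equation}\label{eq:Y}
Y_k(\lambda)^2\lesssim e^{-k(\lambda+q)/4}.
\end{equation}
The innovations are uncorrelated, so
\[
\E f(y_T)\le\frac{\sigma^2}{2}\sum_{k\ge1}\max_\lambda\lambda Y_k(\lambda)^2\lesssim\sigma^2\sum_{k\ge1}\frac{e^{-qk/4}}{k}\lesssim\sigma^2\log\kappa .
\]
This proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
Let $\sigma=1$. For isotropic innovations, \eqref{eq:Y} gives $\flq(\mathcal G)\le\frac12\max_\lambda\sum_k\lambda Y_k(\lambda)^2\lesssim1$. Theorem~\ref{thm:upper} gives $\fl(\mathcal G)\lesssim\sqrt\kappa$.

For the lower bound, fix an integer $p\ge\max\{3,1/c_1\}$ and assume that $w\ge p$. For all integers $t$, put
\[
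\varsigma_t^2=100^{(t\bmod p)-p},\qquad \nu_t^2=\sum_{k\ge1}Y_k(\lambda)^2\varsigma_{t-k}^2 .
\]
The sequence $\nu_t$ has period $p$. It is continuous in $(\lambda,m)$ near $(1,1)$, where the $Y_k$ decay geometrically and uniformly. At $(1,1)$ we have $y_t=-2z_{t-1}+3z_{t-2}-z_{t-3}$, so $\nu_t^2=4\varsigma_{t-1}^2+9\varsigma_{t-2}^2+\varsigma_{t-3}^2$. In base $100$, the position of the digit $9$ determines $t$ modulo $p$. Hence there are absolute constants $\lambda\in(1/2,1)$ and $\eta>0$ such that, for all large $\kappa$,
\[
|\nu_t-\nu_{t'}|\ge3\eta\qquad\text{whenever }t\not\equiv t'\pmod p .
\]

Fix $T$ and let $d\to\infty$. On the first $d-T-2$ coordinates, use the quadratic script with this $\lambda$ and $x_0=0$. By the law of large numbers, $|y_t|^2$ tends in probability to $\sum_{k=1}^tY_k(\lambda)^2\varsigma_{t-k}^2$. So, for some $N\ge2$ that does not depend on $T$, the following event $\Omega_0$ has probability tending to one: $|y_t|\le\nu_t+\eta$ for all $t\le T$, and $|y_t|\ge\nu_t-\eta$ for $N\le t\le T$.

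On $\Omega_0$ the states are bounded independently of $T$ and $d$. By \eqref{eq:quadgap}, all gaps are nonnegative, and the gaps between times $t\ge N$ and $t+n$ are $\gtrsim1$ for $0<n<p$. For all other $n$ we have $\bar n-c_1\bar n^2\le0$. Thus Lemma~\ref{lem:pump} applies with $P\gtrsim1$. It gives an instance in $\R^d$ with $f(y_T)\gtrsim\sqrt\kappa$ on $\Omega_0$, provided that the last $T+2$ coordinates receive no noise.

Finally, restore the noise in those coordinates. Its norm tends to zero in probability as $d\to\infty$. The update \eqref{eq:agd} is Lipschitz uniformly in $d$, so the resulting change in $y_T$ also tends to zero in probability. The same holds for $f(y_T)$, because $|\nabla f(y)|\le|y|$ and the iterates on $\Omega_0$ are bounded uniformly in $d$. Since $f\ge0$, we obtain $\E f(y_T)\gtrsim\sqrt\kappa$ for large $d$. \qed

\end{document}
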